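# Relative Errors in Proximal Point Algorithms on Hadamard Manifolds: Curvature and Critical Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the relative errors $\delta_n$ of an inexact proximal point algorithm must decay for linear convergence when a monotone vector field is only locally metrically subregular. We assume that the subproblems are solvable, that the regularization parameters are bounded, and that the solution set is nonempty and bounded. If the sectional curvature is at most $-c(1+r)^{-\alpha}$, where $r$ is the distance from a point and $0<\alpha\le2$, then $\sum\delta_n^{4/\alpha}<\infty$ suffices. This exponent is the best possible on every rotationally symmetric surface with curvature of that order. On rotationally symmetric surfaces of finite total curvature, including the Euclidean plane, the best exponent is $3$. It is $2$ on manifolds that contain a three-dimensional flat, while $\delta_n\to0$ suffices on Gromov hyperbolic manifolds. The same exponents govern finite termination of the residual form of the algorithm under the weak sharp minima-like condition.

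**Key words.** inexact proximal point algorithms, Hadamard manifolds, monotone vector fields, relative errors, metric subregularity, curvature decay

**AMS subject classifications.** Primary, 49J40; Secondary, 47H05, 53C20

## 1. Introduction

Many algorithms of convex analysis have been carried over to Hadamard manifolds, usually under the hypotheses that were designed for Hilbert spaces. It is natural to ask whether the geometry changes these hypotheses. We study one of them, the accuracy with which the subproblems of the proximal point algorithm must be solved.

In Hilbert spaces, Rockafellar [11] proved linear convergence under a regularity condition when the errors, measured relative to the step lengths, are summable. Luque [8] allowed nonunique solutions. Han and He [5] showed that square-summable relative errors suffice for convergence when the error is measured by a residual. Solodov and Svaiter [12] showed that a fixed relative tolerance can cause divergence, and that an additional projection step repairs this.

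The algorithm was extended to Hadamard manifolds in [3, 6]. Wang, Li, López, and Yao [13, 14] studied two inexact versions, which we state in terms of relative errors. Let $A$ be a monotone multivalued vector field on a Hadamard manifold $M$, let $\lambda_n>0$, and let $\delta_n\ge0$.

**Algorithm IP₁.** Given $x_n$, choose $x_{n+1}$ such that
$$
d(x_{n+1},y_n)\le\delta_n\,d(x_n,x_{n+1}),\qquad\text{where }\ \lambda_n\exp_{y_n}^{-1}x_n\in A(y_n).
$$

**Algorithm IP₂.** Given $x_n$, choose $x_{n+1}$ such that
$$
d\big(\lambda_n\exp_{x_{n+1}}^{-1}x_n,\ A(x_{n+1})\big)\le\lambda_n\delta_n\,d(x_n,x_{n+1}).
$$

For bounded $\{\lambda_n\}$, it is proved in [14, Theorem 3.4] that $\delta_n\to0$ gives linear convergence if $A$ is *globally* metrically subregular. That assumption fails for as simple a field as the subdifferential of $d(\cdot,o)$. Under *local* subregularity, [14, Corollary 3.5] requires $\sum\delta_n<\infty$ for IP₁ and $\sum\delta_n^2<\infty$ for IP₂. The same two conditions enter the finite termination results [14, Corollaries 4.5 and 4.7]. Recent work of Louzeiro, Serra, and Vieira [7] on convex minimization uses summable relative errors, or else a projection step.

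The purpose of this paper is to find the largest $p$ for which $\sum\delta_n^p<\infty$ suffices in the local theorem, with no correction step. For solvable subproblems, bounded $\{\lambda_n\}$, and a nonempty bounded solution set, the answer is the same for both algorithms and is as follows. Here $K$ denotes the Gaussian curvature and $r$ the distance from the pole.

| Manifold | Largest $p$ |
|---|---|
| Gromov hyperbolic, e.g., curvature $\le-c<0$ | $\infty$ ($\delta_n\to0$ suffices) |
| Rotationally symmetric surface with $-K\asymp(1+r)^{-\alpha}$, $0<\alpha\le2$ | $4/\alpha$ |
| Rotationally symmetric surface of finite total curvature, e.g., $\mathbb R^2$ | $3$ |
| Contains a three-dimensional flat, e.g., $\mathbb R^m$ or $\mathbb S^m_{++}$ with $m\ge3$ | $2$ |

Thus every value in $[2,\infty]$ occurs, and the dependence on curvature is not monotone. The flat plane tolerates larger errors than a surface whose curvature decays quadratically. The reason is that an escaping sequence in the plane must wind around the solution, and monotonicity then prevents its angular speed from decreasing quickly. To our knowledge, the positive results with $p>2$ and the matching examples are new, also in Euclidean spaces.

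Section 2 reduces the question to boundedness of the iterates. Section 3 treats upper curvature bounds, and section 4 treats surfaces of finite total curvature. Section 5 collects the critical exponents. The examples that prove their optimality are in section 6, where we also show that boundedness of the solution set cannot be dropped.

## 2. Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold, and $C$ denotes positive constants that may change from line to line. Distance functions on $M$ are convex, and
$$
\|\exp_x^{-1}y-\exp_x^{-1}z\|\le d(y,z).\tag{2.1}
$$
Normalizing the vectors in (2.1) gives, for $x\ne y,z$,
$$
\|\nabla d(\cdot,y)(x)-\nabla d(\cdot,z)(x)\|\le 2d(y,z)/d(x,z).\tag{2.2}
$$
Squaring (2.1) at $x$ and at $y$ and adding gives
$$
\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle+\langle\exp_y^{-1}z,\exp_y^{-1}x\rangle\ge d^2(x,y).\tag{2.3}
$$
A *$j$-flat* is a totally geodesic submanifold isometric to $\mathbb R^j$.

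A multivalued vector field $A$ is *monotone* if $\langle u,\gamma'(0)\rangle\le\langle v,\gamma'(1)\rangle$ for every geodesic $\gamma:[0,1]\to M$ and all $u\in A(\gamma(0))$, $v\in A(\gamma(1))$. We always assume that $A$ is monotone, that $S:=A^{-1}(0)\neq\emptyset$, and that the subproblems are solvable:

**(R)** For all $x\in M$ and $\lambda>0$ there is $y$ with $\lambda\exp_y^{-1}x\in A(y)$.

Condition (R) holds for maximal monotone operators on $\mathbb R^m$ [9] and for maximal monotone fields with domain $M$ [6, Theorem 4.3]. It implies that $A$ is maximal monotone, and hence has a closed graph. Indeed, suppose that $(x,u)$ is monotonically related to the graph of $A$. Put $z=\exp_xu$ and take $y$ with $\exp_y^{-1}z\in A(y)$. Then (2.3) forces $y=x$.

We also always assume that $\Lambda:=\sup_n\lambda_n<\infty$ and $\delta_n\to0$. After discarding finitely many terms, we may suppose that $\delta_n\le1/10$.

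Write $d_S=d(\cdot,S)$. Following [14], $A$ is *metrically subregular* if each point of $S$ has a neighborhood on which $d_S(x)\le\kappa\,d(0,A(x))$ for some $\kappa$. It satisfies the *local weak sharp minima-like condition* if each point of $S$ has a neighborhood $U$ and a constant $\nu>0$ with
$$
\{v\in T_zM:\|v\|\le\nu\}\subset A(z)+T_zS\qquad(z\in S\cap U).
$$
Here $T_zS$ is the cone of initial velocities of curves in $S$ that start at $z$. This condition implies that
$$
d(0,A(x))\ge\nu\quad\text{for all }x\notin S\text{ near the given point},\tag{2.4}
$$
and so implies subregularity. To see (2.4), let $z$ be a point of $S$ nearest to $x$, and let $e\in T_zM$ be the unit vector pointing to $x$. Since $\langle e,T_zS\rangle\le0$, some $w\in A(z)$ has $\langle w,e\rangle\ge\nu$. Monotonicity now gives (2.4).

By (2.3) and (R), a sequence generated by IP₂ is also generated by IP₁ with the same $\delta_n$; see [14, Proposition 2.3]. We therefore prove convergence for IP₁ and construct counterexamples for IP₂.

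For a sequence generated by IP₁, put $\ell_n=d(x_n,y_n)$ and $u_n=\lambda_n\exp_{y_n}^{-1}x_n\in A(y_n)$. The triangle inequality gives
$$
d(x_{n+1},y_n)\le2\delta_n\ell_n.\tag{2.5}
$$
For $z\in S$, monotonicity gives $\langle u_n,\exp_{y_n}^{-1}z\rangle\le0$. Hence $d(\cdot,z)$ is nondecreasing along the segment from $y_n$ to $x_n$, and (2.1) gives
$$
d^2(y_n,z)+\ell_n^2\le d^2(x_n,z).\tag{2.6}
$$

The next proposition is the argument of [14, sections 3 and 4], combined with compactness.

**Proposition 2.1.** *Let $\{x_n\}$ be a bounded sequence generated by IP₁.*

(i) *If $A$ is metrically subregular, then $\{x_n\}$ converges linearly to some $\bar x\in S$, that is, $d(x_n,\bar x)\le Cq^n$ with $q<1$.*

(ii) *If the local weak sharp minima-like condition holds and $\{x_n\}$ is generated by IP₂, then $x_n=\bar x\in S$ for all large $n$.*

*Proof.* (i) By (2.6), the points $y_n$ lie in a compact set. On this set, $d_S\le\kappa\,d(0,A(\cdot))$ for a single $\kappa$. Otherwise there would be a convergent sequence $z_j$ and vectors $v_j\in A(z_j)$ with $d_S(z_j)>j\|v_j\|$. Its limit would belong to $S$, since the graph is closed, and this contradicts subregularity there.

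Thus $d_S(y_n)\le\kappa\Lambda\ell_n$, while $d_S^2(y_n)+\ell_n^2\le d_S^2(x_n)$ by (2.6). Using (2.5), we obtain
$$
d_S(x_{n+1})\le\Big(\frac{\kappa\Lambda}{\sqrt{1+\kappa^2\Lambda^2}}+2\delta_n\Big)d_S(x_n),\qquad d(x_n,x_{n+1})\le2d_S(x_n).
$$
Assertion (i) follows.

(ii) By (i) and the definition of IP₂, $d(0,A(x_{n+1}))\to0$. So (2.4) gives $x_n\in S$ for large $n$. Then $\ell_n=0$ by (2.6), and $x_{n+1}=x_n$. ∎

## 3. Curvature and rate of convergence

In this section $o\in S$ and $r=d(\cdot,o)$. The first lemma is a Riemannian counterpart of the fact that a maximal monotone operator on $\mathbb R^m$ with a nonempty bounded zero set has $0$ in the interior of its range.

**Lemma 3.1.** *If $S$ is bounded, there are $\sigma,R_0>0$ such that*
$$
\langle u,\nabla r(y)\rangle\ge\sigma-\frac{2R_0\|u\|}{r(y)}\qquad\text{whenever }r(y)>R_0\text{ and }u\in A(y).
$$

*Proof.* Choose $R_0$ with $r<R_0$ on $S$. For $x$ with $r(x)=R_0$, let $x'$ satisfy $w:=\exp_{x'}^{-1}x\in A(x')$. The sphere $\{r=R_0\}$ is compact and misses $S$, and $A$ has a closed graph. Hence $d(x,x')$ is bounded away from $0$. By (2.6), $r(x')\le R_0-\sigma$ for some $\sigma>0$ independent of $x$.

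Given $y$, take $x$ on the segment from $o$ to $y$. Then $d(x',y)\ge d(x,y)+\sigma$. Convexity of $d(\cdot,y)$ gives $\langle w,\exp_{x'}^{-1}y\rangle\ge\sigma\,d(x',y)$. By monotonicity, $\langle u,\nabla d(\cdot,x')(y)\rangle\ge\sigma$. Now apply (2.2). ∎

**Theorem 3.2.** *Let $\{x_n\}$ be generated by IP₁, and suppose that one of the following holds.*

(a) *$\sum\delta_n^2<\infty$.*

(b) *$S$ is bounded, the sectional curvatures at each $x$ are at most $-c(1+r(x))^{-\alpha}$ for some $c>0$ and $0<\alpha<2$, and $\sum\delta_n^{4/\alpha}<\infty$.*

(c) *$S$ is bounded and $M$ is Gromov hyperbolic.*

*Then $\{x_n\}$ is bounded, so Proposition 2.1 applies.*

Changing the base point in (b) only changes the constant $c$.

*Proof.* Write $R=r(x_n)$. By (2.5) and (2.6),
$$
r(x_{n+1})\le\sqrt{R^2-\ell_n^2}+2\delta_n\ell_n\le R\sqrt{1+4\delta_n^2}.\tag{3.1}
$$
This proves the theorem in case (a).

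In the other cases, call $n$ *outward* if $r(x_{n+1})>R$. For such $n$ we have $0<\ell_n\le R$, $R-r(y_n)<2\delta_n\ell_n$, and $r(y_n)\ge R/2$. Let $f(t)$, $0\le t\le\ell_n$, be the value of $r$ along the unit speed geodesic from $y_n$ to $x_n$. This function is convex and nondecreasing, and $\ell_nf'(0)=\langle u_n,\nabla r\rangle/\lambda_n$. If $R>2R_0$, Lemma 3.1 gives
$$
2\delta_n\ell_n>R-r(y_n)\ge\frac\sigma\Lambda-\frac{4R_0\ell_n}R.\tag{3.2}
$$

(b) Put $\beta=\alpha/2$. The function $h(t)=\sqrt c\,(1+t)^{-\beta}$ satisfies $h'+h^2\le c(1+t)^{-\alpha}$. By Hessian comparison [4, Theorem A] and scalar Riccati comparison, $\operatorname{Hess}r\ge h(r)$ on the orthogonal complement of $\nabla r$.

Thus $f''\ge\psi(1-f'^2)$ with $\psi=h(R)$. Since $f'(0)\ge0$, we get $f'(t)\ge\tanh(\psi t)$, and
$$
2\delta_n\ell_n>R-r(y_n)\ge\psi^{-1}\log\cosh(\psi\ell_n)\ge\tfrac13\ell_n\min\{1,\psi\ell_n\}.
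$$
As $2\delta_n<1/3$, it follows that $\ell_n\le C\delta_nR^\beta$ for $R\ge1$. In particular, $\ell_n/R\le C\delta_n$. For large $n$ and $R$, (3.2) now gives
$$
\frac{\sigma}{2\Lambda}\le2\delta_n\ell_n\le C\delta_n^2R^\beta,\qquad\text{and hence}\qquad R^{-1}\le C\delta_n^{2/\beta}.
$$
Therefore
$$
\frac{r(x_{n+1})-R}{R}\le C\delta_n^2R^{-(1-\beta)}\le C\delta_n^{2/\beta}=C\delta_n^{4/\alpha}.
$$
Together with (3.1), this shows that for some $R_1$ and all large $n$,
$$
\max\{r(x_{n+1}),R_1\}\le(1+C\delta_n^{4/\alpha})\max\{r(x_n),R_1\}.
$$
So the sequence is bounded.

(c) Suppose that each side of every geodesic triangle lies within distance $\zeta$ of the union of the other two. By connectedness, some point $z$ of $[o,x_n]$ is within $\zeta$ of both $[o,y_n]$ and $[y_n,x_n]$. The angle at $y_n$ is at least $\pi/2$, so (2.1) gives $d(z,y_n)\le3\zeta$. Hence $R\ge r(y_n)+\ell_n-6\zeta$.

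For outward $n$ this implies $\ell_n\le12\zeta$. Then (3.2) is impossible when $n$ and $R$ are both large. By (3.1), the sequence is bounded. ∎

## 4. Surfaces of finite total curvature

A rotationally symmetric Hadamard surface with pole $o$ has the metric
$$
dr^2+\varphi(r)^2d\theta^2,\qquad\varphi(0)=0,\quad\varphi'(0)=1,\quad\varphi''\ge0,
$$
and its curvature is $K=-\varphi''/\varphi$. The field $\partial_\theta$ is a Killing field. Thus $\langle\partial_\theta,\gamma'\rangle=\varphi^2\dot\theta$ is constant along every geodesic $\gamma$ (Clairaut's relation). Along a geodesic segment that misses $o$, the angle $\theta$ changes by less than $\pi$.

The total curvature is finite exactly when $\Gamma:=\sup\varphi'<\infty$, and then $r\le\varphi(r)\le\Gamma r$. This is the case if $\int_0^\infty r|K|\,dr<\infty$, because $(\log\varphi')'\le r|K|$.

**Theorem 4.1.** *Let $M$ be a rotationally symmetric Hadamard surface of finite total curvature. Every sequence generated by IP₁ with $\sum\delta_n^3<\infty$ is bounded, so Proposition 2.1 applies. The set $S$ need not be bounded.*

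*Proof.* Fix $\bar x\in S$ and put $\rho=d(\cdot,\bar x)$. Then $|\rho-r|\le C$, and $\|\nabla\rho-\nabla r\|\le C/r$ by (2.2). Suppose that $\{x_n\}$ is unbounded.

A constant $L\ge96$ will be fixed in Step 4. Until then, the constants $C$ depend on neither $L$ nor the index $k$ introduced below. All assertions are made for sufficiently large $k$.

*Step 1: the cost of doubling the radius.* Put $R=R_k=4^k$. Let $n_k$ be the first index with $\rho(x_n)\ge2R$, and let $m_k$ be the last earlier index with $\rho(x_n)\le R$. Put $I_k=\{m_k,\dots,n_k-1\}$.

For $n\in I_k$, (2.5) and (2.6) give $R/1.2<\rho(x_n)<2R$ and $d(y_n,x_{n+1})\le0.4R$. Hence the sets $I_k$ are disjoint. Moreover, the broken geodesic $x_{m_k},y_{m_k},x_{m_k+1},\dots,x_{n_k}$ lies in $\{0.6R\le\rho\le2.4R\}$, and so in the annulus $\{R/2\le r\le3R\}$.

For $n\in I_k$ put
$$
t_n=\frac{\ell_n}R,\qquad\sigma_n=\frac{\rho(x_n)-\rho(y_n)}R.
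$$
By (2.6), $\sigma_n\ge t_n^2/4$. With sums taken over $I_k$, let
$$
T=\sum t_n,\qquad E=\sum\delta_nt_n,\qquad D=\sum\delta_n^3,\qquad\epsilon_k=D+R^{-1}.
$$
Note that $\sum_k\epsilon_k<\infty$.

Summing the inequalities $\rho(x_{n+1})\le\rho(y_n)+2\delta_n\ell_n$ gives $1+\sum\sigma_n\le2E$. In particular, $E\ge1/2$ and $\sum t_n^2\le8E$. Hölder's inequality, applied to the products $\delta_n\cdot t_n^{1/3}\cdot t_n^{2/3}$, gives
$$
E^3\le DT\sum t_n^2\le8DTE.
$$
Hence $E\le16DT$, and
$$
1+\sum\sigma_n+\sum\delta_nt_n\le48\,\epsilon_kT.\tag{4.1}
$$

*Step 2: level steps.* Call $n\in I_k$ *level* if $t_n>0$ and $\sigma_n\le L\epsilon_kt_n$. By (4.1), the other indices contribute at most $48T/L$ to $T$.

For a level index we have $t_n\le4L\epsilon_k$. Convexity of $\rho$ gives $0\le\langle u_n,\nabla\rho\rangle\le L\epsilon_k\|u_n\|$. Write $u_n=a_n\partial_r+b_n\partial_\theta$. Replacing $\nabla\rho$ by $\nabla r$, we get $|a_n|\le CL\epsilon_k\|u_n\|$, and so $\|u_n\|/C\le R|b_n|\le C\|u_n\|$. Since $\|u_n\|=\lambda_nRt_n$, it follows that
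$$
|a_n|\le CL\epsilon_kR|b_n|,\qquad0<|b_n|\le CL\epsilon_k.\tag{4.2}
$$

Let $\tau_n$ be the change of $\theta$ along the segment from $y_n$ to $x_n$. By Clairaut's relation, $\tau_n$ has the sign of $b_n$ and satisfies the first estimate below. The second follows by integrating $\nabla r-\nabla\rho$ along the segment:
$$
t_n/C\le|\tau_n|\le Ct_n,\qquad|r(x_n)-r(y_n)|\le CL\epsilon_kRt_n.\tag{4.3}
$$

*Step 3: comparison of two level steps.* Let $i,j$ be level indices in $I_k\cup I_{k+1}$, and write $r_i=r(y_i)$, $r_j=r(y_j)$. Suppose that $\theta(y_j)\equiv\theta(y_i)+\phi\pmod{2\pi}$ with $0<\phi\le1/\Gamma$. Put $\epsilon_k'=\epsilon_k+\epsilon_{k+1}$. We claim that
$$
(b_i-b_j)\,\phi\le CL\epsilon_k'\,(|b_i|+|b_j|)\Big(\frac{|r_i-r_j|}R+\phi\Big).\tag{4.4}
$$

Let $\gamma:[0,1]\to M$ be the geodesic from $y_i$ to $y_j$. Comparison with a circular arc and a radial segment gives
$$
d(y_i,y_j)\le|r_i-r_j|+\Gamma\phi\min\{r_i,r_j\}.
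$$
Hence $r\ge\frac12\min\{r_i,r_j\}\ge R/4$ along $\gamma$. The Clairaut constant $c_\gamma=\varphi^2\dot\theta$ is therefore at least $\phi R^2/16$. Monotonicity gives
$$
(b_i-b_j)c_\gamma\le(|a_i|+|a_j|)\,d(y_i,y_j),
$$
and (4.4) follows from (4.2).

*Step 4: the level steps surround the pole.* Put $g=1/(10\Gamma)$. We claim that, for a suitable $L$, every arc of length $g$ contains the angle $\theta_n:=\theta(y_n)$ of some level index $n\in I_k$.

Suppose not. After a rotation, all these angles lie in $[g/2,2\pi-g/2]$. Call a level index positive or negative according to the sign of $b_n$. After a reflection, the positive indices contribute at least $T/4$ to $T$.

Use the coordinate $s=r/R\in[1/2,3]$, put $s_n=s(y_n)$, and define
$$
U_s=\bigcup_{n\text{ positive}}\Big[\theta_n+\frac g{50}|s-s_n|,\ \theta_n+\frac g4\Big]\subset\Big[\frac g2,\,2\pi-\frac g4\Big].
$$
Each interval has length at least $g/5$, so $U_s$ has at most $10\pi/g$ components. Also, $U_{s'}$ lies in the $(g/50)|s-s'|$-neighborhood of $U_s$. Thus the symmetric difference of $U_s$ and $U_{s'}$ has measure at most $C|s-s'|$.

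Let $\chi$ equal $1$ on $[0,2\pi-g/4]$ and decrease linearly to $0$ at $2\pi$. Define
$$
W(s,\theta)=\chi(\theta)\,\operatorname{meas}\big(U_s\cap[0,\theta]\big).
$$
Since $W$ vanishes at $\theta=0$ and at $\theta=2\pi$, it is a function on the annulus. It takes values in $[0,2\pi]$ and is Lipschitz in $(s,\theta)$. Along a curve of length $\ell$ in the annulus, it changes by at most $C\ell/R$.

For level indices, $|\tau_n|<g/4$. If $n$ is positive, then $[\theta_n,\theta_n+\tau_n]\subset U_{s_n}$, so
$$
W(s_n,\theta_n+\tau_n)-W(s_n,\theta_n)=\tau_n.
$$

If $n$ is negative, the same difference is zero, because $[\theta_n+\tau_n,\theta_n)$ misses $U_{s_n}$. Indeed, otherwise some positive $i$ would satisfy
$$
\frac g{50}|s_n-s_i|<\phi:=\theta_n-\theta_i\le\frac g2.
$$
Since $b_i-b_n=|b_i|+|b_n|$, inequality (4.4) would then give $\phi\le CL\epsilon_k'\phi$. This is false for large $k$.

Combining these facts with (4.3), we find a constant $c_0>0$, independent of $L$ and $k$, such that
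$$
\sum_{n\text{ level}}\big(W(x_n)-W(y_n)\big)\ge(c_0-CL\epsilon_k)T.
$$
The other segments $[x_n,y_n]$ change $W$ by at most $CT/L$ in total. By (2.5) and (4.1), the segments $[y_n,x_{n+1}]$ change it by at most $C\epsilon_kT$. Therefore
$$
2\pi\ge W(x_{m_k})-W(x_{n_k})\ge\Big(c_0-\frac CL-CL\epsilon_k\Big)T.
$$
Fix $L$ with $C/L\le c_0/2$. Since $T\ge1/(48\epsilon_k)\to\infty$, we have a contradiction for large $k$. The claim is proved, and from now on $C$ may depend on $L$.

*Step 5: the angular speed cannot tend to zero.* Let $B_k$ be the maximum of $|b_n|$ over the level indices of $I_k$, and put $B=\max\{B_k,B_{k+1}\}$.

Take any two level indices $i,j$ in $I_k\cup I_{k+1}$. Represent the angle from $y_i$ to $y_j$ by a number in $[2\pi,4\pi)$, and divide it into equal parts of size between $4g$ and $8g$. By Step 4, each division point is within $g/2$ of the angle of a level index. We obtain a chain of at most $C$ level indices from $i$ to $j$, with successive angular increments in $[3g,9g]$.

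Adding (4.4) along this chain gives $b_i-b_j\le C\epsilon_k'B$. Interchanging $i$ and $j$ gives $|b_i-b_j|\le C\epsilon_k'B$. Consequently,
$$
B_{k+1}\ge(1-C\epsilon_k')B_k.
$$
Since $B_k>0$ and $\sum\epsilon_k'<\infty$, we obtain $\liminf B_k>0$. But $B_k\to0$ by (4.2). This contradiction completes the proof. ∎

## 5. Critical exponents

**Definition 5.1.** An exponent $p\in[1,\infty]$ is *admissible* for $M$ if the following holds under the standing assumptions of section 2. Whenever $A$ is metrically subregular and $S$ is bounded, every sequence generated by IP₁ with $\sum\delta_n^p<\infty$ converges linearly to a point of $S$. For $p=\infty$, only $\delta_n\to0$ is required.

**Theorem 5.2.** *The exponent $2$ is admissible for every $M$. Moreover, the following assertions hold.*

(i) *If the sectional curvatures are at most $-c(1+r)^{-\alpha}$, with $c>0$ and $0\le\alpha\le2$, then $4/\alpha$ is admissible, where $4/0=\infty$.*

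(ii) *If $M$ is a rotationally symmetric surface with*
$$
c_1(1+r)^{-\alpha}\le-K\le c_2(1+r)^{-\alpha},\qquad c_1,c_2>0,\quad0<\alpha\le2,\tag{5.1}
$$
*then the largest admissible exponent is $4/\alpha$.*

(iii) *If $M$ is a rotationally symmetric surface of finite total curvature, then the largest admissible exponent is $3$. This includes $\mathbb R^2$ and the case of (5.1) with $\alpha>2$.*

(iv) *If $M$ contains a $2$-flat, no $p>3$ is admissible. If it contains a $3$-flat, no $p>2$ is admissible.*

*Proof.* The positive assertions follow from Theorems 3.2 and 4.1, since curvature at most $-c$ implies Gromov hyperbolicity. The negative assertions are proved in Examples 6.3–6.5. ∎

In those examples, $\lambda_n=1$, the sequence is generated by IP₂, the solution is unique, and the weak sharp minima-like condition holds. Together with Proposition 2.1(ii), they show that Theorem 5.2 also gives the exact exponents for linear convergence and for finite termination of IP₂.

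**Corollary 5.3.** *Suppose that the isometry group of $M$ acts cocompactly. If $M$ has no $2$-flat, then $\infty$ is admissible. Otherwise, the supremum of the admissible exponents lies in $[2,3]$.*

*Proof.* A proper cocompact CAT(0) space is Gromov hyperbolic if and only if it contains no flat plane [2, Theorem III.H.1.5]. Apply Theorems 3.2(c) and 5.2. ∎

**Remark 5.1.** The Hadamard manifolds used as examples in [14] lie at opposite ends of the scale. On the Poincaré plane, no summability is needed when $S$ is bounded. On the manifold $\mathbb S^m_{++}$ of positive definite matrices with $m\ge3$, the diagonal matrices form an $m$-flat, so the exponent $2$ cannot be improved. For nonflat symmetric spaces of rank two, such as $\mathbb S^2_{++}$, we obtain only the bounds $2$ and $3$. We do not know the exact value there.

## 6. Examples

All the examples come from the following construction. For a closed convex set $Q$, let
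$$
N_Q(x)=\{w\in T_xM:\langle w,\exp_x^{-1}z\rangle\le0\ \text{ for all }z\in Q\}\qquad(x\in Q),
$$
and let $N_Q(x)=\emptyset$ otherwise.

**Lemma 6.1.** *Let $V$ be a continuous monotone vector field on a closed convex set $Q\ni o$, let $r=d(\cdot,o)$, and let $\nu\in\{0,1\}$. Then $A=V+\nu\,\partial r+N_Q$ is monotone and satisfies* (R). *If $\nu=1$ and $V(o)=0$, then $S=\{o\}$ and $A(o)$ contains the closed unit ball.*

*Proof.* Monotonicity is clear. Fix $x$ and $\lambda$, and put
$$
F_\epsilon(y)=V(y)+\nu\nabla\sqrt{\epsilon^2+r^2}\,(y)-\lambda\exp_y^{-1}x.
$$
By monotonicity and (2.1),
$$
\langle F_\epsilon(y),-\exp_y^{-1}o\rangle\ge\lambda r(y)\big(r(y)-R\big),\qquad R:=r(x)+\|V(o)\|/\lambda.
$$
A variational inequality for a continuous field on a compact convex subset of $M$ has a solution [10]. Hence there is $y_\epsilon\in Q':=Q\cap\{r\le R+1\}$ with $\langle F_\epsilon(y_\epsilon),\exp_{y_\epsilon}^{-1}z\rangle\ge0$ for all $z\in Q'$.

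Taking $z=o$ gives $r(y_\epsilon)\le R$. So the inequality extends to all $z\in Q$ by convexity. A cluster point as $\epsilon\to0$ satisfies (R).

If $\nu=1$ and $V(o)=0$, then $\langle u,\nabla r\rangle\ge1$ for $u\in A(y)$, $y\ne o$. Also, $\partial r(o)$ is the closed unit ball. ∎

In Examples 6.3–6.5 we take $\nu=1$ and $V(o)=0$. We construct an unbounded sequence in $Q$ and numbers $\eta_n\to0$ such that, for large $n$,
$$
\|\exp_{x_{n+1}}^{-1}x_n-V(x_{n+1})\|+1\le C\eta_n\|V(x_{n+1})\|.\tag{6.1}
$$
A tail of this sequence is then generated by IP₂ with $\lambda_n=1$ and $\delta_n=O(\eta_n)$.

**Lemma 6.2.** *On a rotationally symmetric Hadamard surface, let $x=(r,\theta)$ and $x'=(r',\theta+\omega)$, where $r>0$ and $0<\omega\varphi'(r)\le1$. Then*
$$
\|\exp_x^{-1}x'-\omega\partial_\theta\|\le2\omega^2\varphi(r)\varphi'(r)+|r-r'|.
$$

*Proof.* By (2.1), we may assume that $r'=r$. Let $c$ be the unit speed circular arc from $x$ to $x'$. It has length $v=\omega\varphi(r)$ and geodesic curvature $m=\varphi'(r)/\varphi(r)$, with $mv\le1$.

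Let $\chi(t)$ be the angle between $c'(t)$ and $\nabla d(\cdot,x)$. Convexity of the distance gives $(\cos\chi)'\ge-m\sin\chi$, and so $\chi(t)\le mt$. Therefore $v\ge d(x,x')\ge v-m^2v^3/6$. By reflection symmetry, the angle between $c'(0)$ and $\exp_x^{-1}x'$ is $\chi(v)\le mv$. The difference to be estimated is thus at most $2mv^2$. ∎

**Example 6.3 (slow curvature decay).** Assume (5.1), and put $\beta=\alpha/2$. The function $m=\varphi'/\varphi$ solves $m'+m^2=-K$. Comparison on $[1,\infty)$ with $Cr^{-\beta}$, for large $C$, gives $m\le Cr^{-\beta}$ there.

If $\alpha<2$, comparison with $\sqrt{c_1}(1+r)^{-\beta}$ shows that $\varphi$ grows faster than every power of $r$. In this case put $k=1$. If $\alpha=2$, choose $\epsilon>0$ with $\epsilon(1+\epsilon)=c_1$. Comparison with $(1+\epsilon)/(1+r)$ gives $\varphi\ge r^{1+\epsilon}/C$ for $r\ge1$. In this case choose an integer $k>1/\epsilon$.

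Define
$$
r_n=n^k,\qquad\eta_n=n^{-\beta/2},\qquad v_n=\eta_nr_n^\beta,\qquad\omega_n=\frac{v_n}{\varphi(r_n)},\qquad\theta_n=\sum_{j>n}\omega_j.
$$
The series converges by the choice of $k$. Since $v_n$ is a power of $r_n$ with exponent less than $1$, and $\varphi(r)/r$ is nondecreasing, $\omega_n$ decreases to $0$. Hence there is a continuous nondecreasing function $\Omega$ on $[0,1]$ with $\Omega(\theta_n)=\omega_n$ for large $n$.

On the convex sector $Q=\{0\le\theta\le1\}\cup\{o\}$, let $V=\Omega(\theta)\partial_\theta$. Along a geodesic in $Q$, the constant $\langle\partial_\theta,\gamma'\rangle$ has the sign of the change in $\theta$. So $V$ is monotone.

Let $x_n=(r_n,\theta_n)$. Then $\|V(x_n)\|=v_n$ and $\omega_n\varphi'(r_n)\le C\eta_n$. Moreover, $\eta_nv_n=n^{k-1}$, because either $k=1$ or $\beta=1$. Thus $r_{n+1}-r_n+1\le C\eta_nv_n$, and Lemma 6.2 gives (6.1).

The sequence is unbounded and $\delta_n=O(n^{-\alpha/4})$. Hence no $p>4/\alpha$ is admissible.

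**Example 6.4 (finite total curvature and $2$-flats).** Divergence caused by a rotation goes back to [12]. Here the rotation slows down at infinity.

For a field $\Omega(r)\partial_\theta+G(r)\partial_r$, the symmetric part of the covariant derivative in the frame $(\partial_r,\partial_\theta/\varphi)$ is
$$
\begin{pmatrix}G'&\varphi\Omega'/2\\ \varphi\Omega'/2&G\varphi'/\varphi\end{pmatrix}.\tag{6.2}
$$
Let $Q=M$, where $\Gamma=\sup\varphi'<\infty$, and put
$$
s=\log(e^4+r),\qquad V=s^{-1}\partial_\theta+\Gamma s^{-2}r\,\partial_r.
$$
The diagonal entries of (6.2) are at least $\Gamma s^{-2}/2$ and $\Gamma s^{-2}$, respectively. The off-diagonal entries have absolute value at most $\Gamma s^{-2}/2$. So $V$ is monotone.

For $n>64$, define $x_n=(r_n,\theta_n)$ by
$$
r_n=\exp(n^{1/3})-e^4,\qquad\theta_n-\theta_{n+1}=(n+1)^{-1/3}.
$$
Then $\|V(x_{n+1})\|\asymp r_{n+1}n^{-1/3}$. The error in Lemma 6.2 and the radial part of $V(x_{n+1})$ are both $O(r_{n+1}n^{-2/3})$. Thus (6.1) holds with $\eta_n=n^{-1/3}$, and no $p>3$ is admissible.

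If a general $M$ contains a $2$-flat, take $Q$ to be that flat and use the same construction with $\varphi(r)=r$.

**Example 6.5 ($3$-flats).** Fix $p>2$, put $s=1+2/p<2$, and choose an integer $N$ with $N(2-s)\ge3$. We first construct a planar field whose proximal sequences move very slowly. We then lift it to a cone, where the errors can amplify the sequence.

Put $a_1=1/4$, $\omega_k=a_k^N$, and $a_{k+1}=\omega_ka_k$. For $t>0$, define
$$
\Omega(t)=\sum_k\omega_k\Big(1-\frac{a_{k+1}^2}{t^2}\Big)_+,\qquad G(t)=\sum_k\omega_ka_{k+1}\Big(1-\frac{a_{k+1}^2}{t^2}\Big)_+^{1/2}.
$$
With $J$ the rotation of $\mathbb R^2$ through a right angle, let
$$
B(q)=\Omega(|q|)Jq+G(|q|)\,q/|q|,\qquad B(0)=0.
$$
The $k$th summand of $B$ is continuous and vanishes for $|q|\le a_{k+1}$. Outside that disc, its matrix (6.2) has positive diagonal entries and determinant zero. So each summand is monotone, and $B$ is continuous and monotone. We have
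$$
\Omega\le2\omega_k\ \text{ and }\ G\le2\omega_k^2a_k\ \text{ on }(0,a_k],\qquad t\,\Omega(t)\ge a_{k+1}/4\ \text{ for }t\ge a_k/2.\tag{6.3}
$$

Identify the flat with $\mathbb R^2\times\mathbb R$, and let $Q=\{z(q,1):z\ge0,\ |q|\le1\}$, with $o$ the apex. We use the homogenization of Andersen and Ye [1]:
$$
V\big(z(q,1)\big)=z\big(B(q),\,-\langle B(q),q\rangle\big).
$$
This field is continuous and positively homogeneous, and $\langle V(\xi),\xi\rangle=0$. It is monotone because, for $\xi=z(q,1)$ and $\xi'=z'(q',1)$,
$$
\langle V(\xi)-V(\xi'),\xi-\xi'\rangle=zz'\langle B(q)-B(q'),q-q'\rangle.
$$

We next find $\xi_n=z_n(q_n,1)$ satisfying $\xi_n=\xi_{n+1}+V(\xi_{n+1})$, with $z_0=1$ and $|q_0|=a_1$. Writing $q=q_{n+1}$, this equation becomes
$$
q_n=\frac{q+B(q)}{1-\langle B(q),q\rangle},\qquad z_n=z_{n+1}\big(1-\langle B(q),q\rangle\big).
$$
The first map sends the circle of radius $t\le a_1$ onto the circle of radius
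$$
H(t)=\frac{\sqrt{(t+G(t))^2+t^2\Omega(t)^2}}{1-tG(t)}.
$$
The function $H$ is continuous, $H(0+)=0$, and $H(t)>t$. So the sequence exists, and $t_n=|q_n|$ decreases to $0$.

Put $e_n=\|V(\xi_{n+1})\|$. Since $z_n$ is nondecreasing and $\|\xi_n\|^2=\|\xi_{n+1}\|^2+e_n^2$, we have
$$
1\le\|\xi_n\|\le2,\qquad\sum e_n^2<\infty,\qquad e_n\ge t_{n+1}\Omega(t_{n+1}).
$$
By (6.3), $H(t)\le t+C\omega_k^2a_k$ for $t\le a_k$. Hence, for large $k$, at least $\omega_k^{-2}/C$ indices $j$ satisfy $t_{j+1}\in[a_k/2,a_k]$. For each of them, $e_j\ge\omega_ka_k/4$.

Now define
$$
\mu_0=1,\qquad\mu_{n+1}=\mu_n(1+e_n^s),\qquad x_n=\mu_n\xi_n,\qquad\eta_n=e_n^{2/p}.
$$
Then $\sum\eta_n^p<\infty$ and $\eta_n\|V(x_{n+1})\|=\mu_{n+1}e_n^s$. By homogeneity,
$$
\|x_n-x_{n+1}-V(x_{n+1})\|=(\mu_{n+1}-\mu_n)\|\xi_n\|\le2\mu_{n+1}e_n^s.
$$

It remains to absorb the term $1$ in (6.1). Given a large $n$, choose $k$ with $a_{k+1}/2\le t_{n+1}<a_k/2$. All the indices $j$ counted above precede $n$, so
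$$
\log\mu_{n+1}\ge\frac{\omega_k^{-2}(\omega_ka_k)^s}{C}=\frac{a_k^{\,s-N(2-s)}}{C}\ge\frac1{Ca_k}.
$$
On the other hand, (6.3) gives $e_n\ge a_{k+2}/4=a_k^{(N+1)^2}/4$. Therefore $\mu_{n+1}e_n^s\to\infty$. This proves (6.1) and shows that $\|x_n\|\to\infty$. Hence $p$ is not admissible.

The last example shows that boundedness of $S$ cannot be dropped from Theorem 3.2(b) and (c), even in constant negative curvature. This is in contrast with Theorem 4.1.

**Example 6.6 (an unbounded solution set).** Let $M=\{(\xi,\zeta):\zeta>0\}$ be the Poincaré plane, with metric $\zeta^{-2}(d\xi^2+d\zeta^2)$. On $Q=\{\xi\ge0\}$, put
$$
V=\big(2\xi^{3/2},\,0\big)+\big(\zeta^2-\xi^2,\,-2\xi\zeta\big),\qquad A=V+N_Q.
$$
The second summand of $V$ is a Killing field. The first is monotone by the argument of Example 6.3, with the Killing field $\partial_\xi$ in place of $\partial_\theta$. Lemma 6.1 gives (R).

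The field $V$ has no zero with $\xi>0$, and $A(0,\zeta)=\{(t,0):t\le\zeta^2\}$. So $S$ is the geodesic $\xi=0$. The set $A(0,\zeta)+T_{(0,\zeta)}S$ contains the ball of radius $\zeta$, so the local weak sharp minima-like condition holds.

Let $x_n=(n^{-2},n^{-5/2})$. By invariance under dilations and horizontal translations, $\exp_{x_{n+1}}^{-1}x_n$ differs from $x_n-x_{n+1}$ in coordinates by $O(|x_n-x_{n+1}|^2n^{5/2})=O(n^{-7/2})$. Thus both $\exp_{x_{n+1}}^{-1}x_n$ and $V(x_{n+1})$ equal
$$
(2n^{-3},0)+O(n^{-7/2})
$$
in coordinates. Since the metric is conformal, a tail of $\{x_n\}$ is generated by IP₂ with $\lambda_n=1$ and $\delta_n=O(n^{-1/2})$. This sequence leaves every bounded set. So if unbounded solution sets are allowed, the exponent $2$ of Theorem 3.2(a) is the best possible on the Poincaré plane.

## References

[1] E. D. Andersen and Y. Ye, *On a homogeneous algorithm for the monotone complementarity problem*, Math. Program., 84 (1999), pp. 375–399.

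[2] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

[3] O. P. Ferreira and P. R. Oliveira, *Proximal point algorithm on Riemannian manifolds*, Optimization, 51 (2002), pp. 257–270.

[4] R. E. Greene and H. Wu, *Function Theory on Manifolds Which Possess a Pole*, Lecture Notes in Math. 699, Springer, Berlin, 1979.

[5] D. Han and B. He, *A new accuracy criterion for approximate proximal point algorithms*, J. Math. Anal. Appl., 263 (2001), pp. 343–354.

[6] C. Li, G. López, and V. Martín-Márquez, *Monotone vector fields and the proximal point algorithm on Hadamard manifolds*, J. Lond. Math. Soc. (2), 79 (2009), pp. 663–683.

[7] M. S. Louzeiro, R. Serra, and S. Vieira, *Inexact proximal method on Hadamard manifolds*, preprint, arXiv:2611.26873, 2026.

[8] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim., 22 (1984), pp. 277–293.

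[9] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[10] S. Z. Németh, *Variational inequalities on Hadamard manifolds*, Nonlinear Anal., 52 (2003), pp. 1491–1498.

[11] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[12] M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., 6 (1999), pp. 59–70.

[13] J. Wang, C. Li, G. López, and J.-C. Yao, *Convergence analysis of inexact proximal point algorithms on Hadamard manifolds*, J. Global Optim., 61 (2015), pp. 553–573.

[14] J. Wang, C. Li, G. López, and J.-C. Yao, *Proximal point algorithms on Hadamard manifolds: Linear convergence and finite termination*, SIAM J. Optim., 26 (2016), pp. 2696–2729.
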